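# Entropy and the Robustness of Bayesian Dynamic Programming: Sharp Bounds Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sequential decision problems with normal observations whose mean vector is unknown. The total reward may be any function of the actions and the parameter that is Lipschitz in the parameter. We show that an error $w$ in the prior, measured in the quadratic Wasserstein metric, changes the optimal value by at most $Cw\sqrt{1+\mathcal E}$. Here $\mathcal E$ is the Shannon entropy of the prior or its relative entropy from the nearest spherical normal law, whichever is smaller. The constant depends neither on the problem nor on the horizon, the noise level or the dimension. Both square roots are optimal, and for a Cantor prior the exact order of the error is $w\sqrt{\log(1/w)}$.

**Keywords:** Bayesian Dynamic Programming, Bayesian Robustness, Wasserstein metric, Entropy, Rate Distortion, Optimal Selection.

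## 1 Introduction

A Bayesian decision maker never knows the prior exactly, and would like small errors in it to have small consequences (Berger (1994)). In a sequential problem this is not obvious. After $N$ observations the data resolve differences of order $N^{-1/2}$ in the parameter. Two nearby priors may therefore produce almost singular laws for the data, and the discrepancy has $N$ opportunities to affect a decision.

We study the following model. Observations $X_1,\dots,X_N$ are drawn from $\mathcal N(\theta,\nu\,\mathrm{Id})$ with unknown $\theta\in\mathbb R^d$, and an action is chosen after each one. The total reward depends arbitrarily on the actions and is 1-Lipschitz in $\theta$. We write $V(\mu)$ for the optimal expected reward under the prior $\mu$.

Müller (1996) used the Kantorovich metric to prove robustness of Bayesian selection problems within conjugate families. He found that his recursive bounds become loose for large $N$. Kara and Yüksel (2019) proved continuity in total variation for general partially observed models, and a Kantorovich bound for a single stage. Simchowitz et al. (2021) bounded the effect of a wrong prior on sampling algorithms by the total variation distance times the squared horizon. Wu and Verdú (2012) and Polyanskiy and Wu (2016) obtained Wasserstein continuity of static functionals such as the mean square error and the entropy. Multistage values are Lipschitz in the nested distance of Pflug and Pichler (2012), but its comparisons with the Wasserstein metric in Blanchet et al. (2024) and Acciaio et al. (2025) depend on the horizon. In our model the usual argument, which applies one policy under both priors, gives a Lipschitz constant of order $\sqrt N$.

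Our aim is to determine how much robustness survives when the problem and the horizon are arbitrary. The main result, Theorem 4.5, states that for all priors with $W_2(\mu,\mu')\le w$,

$$|V(\mu)-V(\mu')|\le C\,w\sqrt{1+\min\{R_\mu(w),\,D(\mu)\}}. \tag{1.1}$$

Here $R_\mu$ is the rate distortion function, which is at most the Shannon entropy, and $D(\mu)$ is the relative entropy from the nearest spherical normal law. Only a second moment is required of $\mu'$. Thus all these problems are uniformly Lipschitz at every prior of finite entropy, discrete or differential. At a Cantor prior, which lies between the two classes, they are not, and (1.1) gives the right modulus. As a by-product we remove the horizon from Müller's bounds for normal offers.

Section 2 describes the model and reduces the question to the size of one gradient. Section 3 collects the facts about metrics and entropies that we need. The upper bounds are proved in section 4, and section 5 shows that (1.1) is sharp.

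## 2 The Bayesian Control Model

Throughout, $C$ denotes universal constants, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $\|\xi\|:=(E|\xi|^2)^{1/2}$. A model consists of the following data.

(i) The **parameter** $\theta\in\mathbb R^d$ has a **prior distribution** $\mu$ with finite second moment.

(ii) Given $\theta$, the **observations** $X_1,\dots,X_N$ are independent with law $\mathcal N(\theta,\nu\,\mathrm{Id})$, whatever the actions.

(iii) There is a finite set of **admissible action sequences** $a=(a_0,\dots,a_N)$. A policy chooses $a_k$ knowing $X_1,\dots,X_k$. We write $a_{<k}=(a_0,\dots,a_{k-1})$.

(iv) The **total reward** satisfies $|f(a,\theta)-f(a,\theta')|\le|\theta-\theta'|$ for every $a$.

The value $V(\mu)$ is the maximum of $Ef(a,\theta)$ over all policies. It is attained, by backward induction. Our bounds do not involve the number of actions, so they pass to limits of such models.

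**Example 2.1.** In sequential testing or estimation, $a$ encodes a stopping time and a terminal decision. Any sampling costs, any discounting and any loss that is 1-Lipschitz in $\theta$ are allowed. □

**Example 2.2.** Let stage $k$ pay $r_k(a_{<k},X_k)$, where $r_k$ is 1-Lipschitz in $X_k$. Taking conditional expectations puts any weighted average of these payments into the form (iv). This covers portfolio choice with transaction costs, irreversible investment and the one-armed bandit. □

We embed the observations in continuous time, with a clock that starts at $t=1$. Let $B$ be a standard Brownian motion with $B_1=0$, independent of $\theta$, and put

$$Y_t:=(t-1)\theta+B_t,\qquad t\ge1.$$

Let $(\mathcal F_t)$ be the completed filtration of $Y$, and $E_t:=E[\,\cdot\mid\mathcal F_t]$. We require $a_k$ to be $\mathcal F_{\tau_k}$-measurable, for given times $1\le\tau_0\le\dots\le\tau_N<\infty$. The choice $\tau_k=1+k/\nu$ gives the model above, since the Brownian bridges between these times only provide independent randomization. We allow arbitrary $\tau_k$.

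This class of models is invariant under translations of $\theta$. It is also invariant under multiplying $\theta$ and the reward by $\lambda>0$ and all durations by $\lambda^{-2}$. By truncating $f$ and passing to the limit, we may assume in the proofs that $f$ is bounded.

Fix an optimal policy for $\mu$, and let $P:=f(a,\theta)$ be its realized reward. For any $T\ge\tau_N$ define

$$g:=E[P\,B_T\mid\theta],\qquad S(\mu):=\|g\|. \tag{2.1}$$

These quantities do not depend on $T$, and $S(\mu)$ is unchanged by the invariances just described.

**Theorem 2.1** *Let $v$ be a square integrable random vector, with $(\theta,v)$ independent of $B$, and let $\mu_\epsilon$ be the law of $\theta+\epsilon v$. Then*

$$V(\mu_1)\ge V(\mu_0)+E[g\cdot v]-\|v\|-(T-1)\sup|f|\,\|v\|^2. \tag{2.2}$$

*If $S(\mu_\epsilon)\le S$ for $0\le\epsilon\le1$, then $|V(\mu_1)-V(\mu_0)|\le(1+S)\|v\|$.*

**Proof.** Use the optimal policy for $\mu_0$ under $\mu_1$. By the Cameron–Martin formula its expected reward is
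$$E\big[f(a,\theta+v)\exp(v\cdot B_T-(T-1)|v|^2/2)\big].$$
Now (2.2) follows from (iv) and the Taylor bound $E|e^{\sigma Z-\sigma^2/2}-1-\sigma Z|\le\sigma^2$ for standard normal $Z$. For the second claim, apply (2.2) in both directions along a partition of $[0,1]$ and let the mesh tend to zero. □

A decision maker cannot gain by falsifying the data before applying an optimal policy. This gives a first order condition.

**Theorem 2.2** *For $1\le s\le t$ we have $E_s[P\,(B_t-B_s)]=0$.*

**Proof.** Let $z$ be a bounded $\mathcal F_s$-measurable vector. Applying the optimal policy to the path $r\mapsto Y_r+\delta z\,(r\wedge t-s)^+$ defines another policy. Its expected reward is $E[P\exp(\delta z\cdot(B_t-B_s)-\delta^2|z|^2(t-s)/2)]$. This is maximal at $\delta=0$, so its derivative vanishes there. □

## 3 Probability Metrics and Entropies

We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, $\gamma:=\mathcal N(0,\mathrm{Id})$ and $\mathrm{Var}(\mu):=E|\theta-E\theta|^2$.

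**Definition 3.1** *a) $W_2(\mu,\mu')$ is the minimum of $\|\theta-\theta'\|$ over all couplings of $\mu$ and $\mu'$.*

*b) $H(\mu)$ is the Shannon entropy of $\mu$, taken to be infinite unless $\mu$ is discrete.*

*c) $D(\mu):=\min_{x,b}\mathrm{KL}(\mu\,|\,\mathcal N(x,b\,\mathrm{Id}))$.*

*d) $R_\mu(w):=\inf\{I(\theta;\tilde\theta):\theta\sim\mu,\ \|\theta-\tilde\theta\|\le w\}$.*

Thus $D(\mu)<\infty$ exactly when $\mu$ has a density of finite differential entropy, for instance a bounded one. Taking $\tilde\theta=\theta$, or adding normal noise to $\theta$, gives

$$R_\mu(w)\le H(\mu),\qquad R_\mu(w)\le\tfrac d2\log\big(1+\mathrm{Var}(\mu)/w^2\big). \tag{3.1}$$

Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance matrix. The function $e(t):=\|\theta-m_t\|^2$ is non-increasing. Put
$$I_t:=I(\theta;Y_t),\qquad D_t:=\mathrm{KL}\big(\text{law of }Y_t\,\big|\,\mathcal N(0,t(t-1)\mathrm{Id})\big).$$
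The reference law in $D_t$ is that of $Y_t$ under the prior $\gamma$, for which $m_t=Y_t/t$ and $\Sigma_t=\mathrm{Id}/t$. We use the following known facts.

**Theorem 3.2** *a) The innovation $\bar B_t:=Y_t-\int_1^tm_s\,ds$ is an $(\mathcal F_t)$-Brownian motion. Every square integrable $\mathcal F_\infty$-measurable variable is its mean plus a stochastic integral with respect to $\bar B$. In particular,*
$$\theta=m_t+\int_t^\infty\Sigma_s\,d\bar B_s.$$

*b) $I_t=\frac12\int_1^te(s)\,ds$ and $D_t=\frac12\int_1^t\|m_s-Y_s/s\|^2ds$.*

*c) Let $\mu^{(u)}$ be the law of $e^{-u}\theta+\sqrt{1-e^{-2u}}\,Z$, with $Z\sim\gamma$ independent of $\theta$. For every prior $\sigma$ and $r>0$,*
$$\int_0^r\mathrm{KL}(\mu^{(u)}|\gamma)\,du\le r\,\mathrm{KL}(\sigma|\gamma)+\tfrac12W_2(\mu,\sigma)^2.$$

For a) see Fujisaki et al. (1972). The first formula in b) is due to Guo et al. (2005), and the second is the entropy formula from Girsanov's theorem, cf. Föllmer (1985). Part c) is the integrated evolution variational inequality for the Ornstein–Uhlenbeck flow, see Ambrosio et al. (2008), chapter 11.

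To measure the deviation from the normal model, put

$$A_t:=t\Sigma_t-\mathrm{Id},\qquad \Lambda:=\int_1^\infty\|A_t\|^2\frac{dt}t,\qquad \theta^{[T]}:=\frac{Y_T}T+\int_T^\infty\frac{d\bar B_s}s.$$

**Lemma 3.3** *a) $\Lambda\le2\,\mathrm{KL}(\mu|\gamma)$.*

*b) If $W_2(\mu,\sigma)\le w$ and $\mathrm{KL}(\sigma|\gamma)=D$, then for $T>1$*
$$D_T\le D+\tfrac12(T-1)w^2,\qquad\|\theta-\theta^{[T]}\|^2\le\frac{4D}{T-1}+4w^2.$$

*c) $\|\theta-\theta^{[1]}\|\le2\,W_2(\mu,\gamma)$.*

Part a) is known, see Eldan and Mikulincer (2020). The first inequality in b) is an instance of the shifted composition rule of Altschuler and Chewi (2023).

**Proof.** Since $d(tm_t-Y_t)=A_t\,d\bar B_t$, the function $\varphi(t):=\|tm_t-Y_t\|^2$ equals $\varphi(1)+\int_1^t\|A_s\|^2ds$. Hence
$$\Lambda\le\int_1^\infty\varphi(t)\,t^{-2}dt=2\sup_tD_t,$$
and a) follows by data processing.

For b), take $\tilde\theta\sim\sigma$ with $\|\theta-\tilde\theta\|\le w$. Compare the law of $(\tilde\theta,Y_T)$ with the joint law of parameter and observation under the prior $\gamma$. By the chain rule and convexity, their relative entropy is at most $D+(T-1)w^2/2$. This bounds $D_T$.

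Next, by Theorem 3.2 and Fubini's theorem,
$$\|\theta-\theta^{[T]}\|^2=\frac{\varphi(T)}{T^2}+\int_T^\infty\frac{\|A_s\|^2}{s^2}ds=2\int_T^\infty\frac{\varphi(s)}{s^3}ds=4\int_T^\infty\frac{D_s-D_T}{s^2}ds.$$
For $u(s):=\frac12\log\frac s{s-1}$ we have $D_s=\mathrm{KL}(\mu^{(u(s))}|\gamma)$ and $s^{-2}\le2|u'(s)|$. By Theorem 3.2 c), the right side is at most $8u(T)D+4w^2$, and $2u(T)\le1/(T-1)$. The same computation with $\sigma=\gamma$ and $T=1$ gives c). □

The next lemma says that a gradient produced by the data up to time $s$ can be estimated accurately at much later times.

**Lemma 3.4** *Let $1<s\le t$ and $\Delta=\kappa+M\cdot\theta$, where $\kappa\in L^2$ and the bounded vector $M$ are $\mathcal F_s$-measurable. Then $G:=E[\Delta B_s\mid\theta]$ satisfies*
$$\|G-E_tG\|\le C\sqrt{s/t}\,\big(\sqrt s\,\|\Delta\|+\|M\|\big).$$

**Proof.** For standard normal $Z$ in $\mathbb R^d$ and any real $\xi\in L^2$, Bessel's inequality gives
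$$|E[\xi Z]|\le\|\xi\|,\qquad|E[\xi(ZZ^\top-\mathrm{Id})]|\le\sqrt2\,\|\xi\|. \tag{3.2}$$
Thus $\|G\|\le\sqrt s\,\|\Delta\|$, and we may assume $t\ge8s$.

(i) Put $\tilde\theta:=2(Y_t-Y_{t/2})/t$. Then $\tilde\theta-\theta$ has law $\mathcal N(0,\frac2t\mathrm{Id})$ and is independent of $\theta$ and $\mathcal F_{t/2}$ jointly. For $\tilde\Delta:=\kappa+M\cdot\tilde\theta$ and $\tilde G:=E[\tilde\Delta B_s\mid\theta,\tilde\theta]$ we get
$$\|\tilde\Delta-\Delta\|=\sqrt{2/t}\,\|M\|,\qquad\|\tilde G-G\|\le\sqrt{2s/t}\,\|M\|.$$

(ii) The bridge of $Y$ on $[1,s]$ is independent of $(\theta,(Y_r)_{r\ge s})$. Averaging $\tilde\Delta$ over it gives a function $\psi(Y_s)$, where we suppress the dependence on $\tilde\theta$.

Let $\lambda:=(s-1)/(t/2-1)\le2s/t\le1/4$. The vector $Y_s-\lambda Y_{t/2}$ has law $\mathcal N(0,(s-1)(1-\lambda)\mathrm{Id})$ and is independent of $(\theta,\tilde\theta,Y_{t/2})$. Let $\Psi$ be the convolution of $\psi$ with this law, and put
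$$\hat G:=(s-1)\nabla\Psi(\lambda Y_{t/2}).$$
This vector is $\mathcal F_t$-measurable, and Gaussian integration by parts gives $E[\hat G\mid\theta,\tilde\theta]=\tilde G$.

Given $(\theta,\tilde\theta)$, the vector $\lambda Y_{t/2}$ is normal with covariance $\lambda(s-1)\mathrm{Id}$. The Gaussian Poincaré inequality and (3.2) yield
$$\|\hat G-\tilde G\|^2\le\lambda(s-1)^3\|\nabla^2\Psi(\lambda Y_{t/2})\|^2\le\frac{2\lambda(s-1)}{(1-\lambda)^2}\|\tilde\Delta\|^2\le\frac{8s^2}t\|\tilde\Delta\|^2.$$
Since $\|G-E_tG\|\le\|G-\hat G\|$, the claim follows from (i). □

## 4 Continuity Results

### A. Normally distributed observations.

We shall show that at most time scales the realized reward $P$ is nearly an affine function of $\theta$. The remainders from different scales then contribute almost orthogonally to $g$. The approach is modelled on the multiscale affine approximation of Lipschitz functions in Dorronsoro (1985).

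We start with an auxiliary problem. Fix $t\ge1$, a square integrable $\mathcal F_t$-measurable vector $x$, and either $h(s)=0$ or $h(s)=1/s$. In the reward, replace $\theta$ by
$$\hat\theta:=x+\int_t^\infty h(s)\,d\bar B_s.$$
Let $j$ be the first index with $\tau_j\ge t$, where $\tau_{N+1}:=\infty$. For this construction put $\tau_{j-1}:=t$ and $\xi_k:=\int_{\tau_{k-1}}^{\tau_k}h\,d\bar B$. The value iteration is $u^*_{N+1}:=f$ and
$$u_k(a_{<k},y):=Eu_k^*(a_{<k},y+\xi_k),\qquad u_k^*(a_{<k},y):=\max_{a_k}u_{k+1}(a_{<k+1},y), \tag{4.1}$$
with the maximum over admissible continuations. These functions are 1-Lipschitz in $y$ and do not depend on the prior.

**Lemma 4.1** *Let $a$ be the optimal policy of the original model. There is an adapted process $\hat\zeta$ with $|\hat\zeta_s|\le h(s)$ and*
$$\Big\|P-u_j(a_{<j},x)-\int_t^\infty\hat\zeta_s\cdot d\bar B_s\Big\|\le5\,\|\theta-\hat\theta\|.$$

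**Proof.** Put $x_k:=x+\xi_j+\dots+\xi_k$ and $x_{j-1}:=x$. For $j\le k\le N$ let
$$\ell_k:=u_k^*(a_{<k},x_k)-u_{k+1}(a_{<k+1},x_k)\ge0,$$
and let $L:=\sum_k\ell_k$. Then
$$f(a,\hat\theta)=u_j(a_{<j},x)+\sum_{k=j}^{N+1}\big[u_k^*(a_{<k},x_k)-u_k(a_{<k},x_{k-1})\big]-L.$$
Given $\mathcal F_{\tau_{k-1}}$, the $k$th bracket is a centered 1-Lipschitz function of $\xi_k$. By the Clark–Ocone formula, the brackets sum to a stochastic integral of the required kind.

Let $a'$ agree with $a$ before stage $k$ and follow the maximizers in (4.1) from then on. Since $a$ is optimal, $E_{\tau_k}f(a',\theta)\le E_{\tau_k}f(a,\theta)$ almost surely. Hence
$$E_{\tau_k}\sum_{i\ge k}\ell_i=E_{\tau_k}\big[f(a',\hat\theta)-f(a,\hat\theta)\big]\le2E_{\tau_k}|\theta-\hat\theta|.$$
As in the classical energy inequality (Dellacherie and Meyer (1982)), we obtain
$$EL^2\le2\sum_kE\Big[\ell_k\sum_{i\ge k}\ell_i\Big]\le4E\big[L\,|\theta-\hat\theta|\big].$$
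Thus $\|L\|\le4\|\theta-\hat\theta\|$. Finally, $|P-f(a,\hat\theta)|\le|\theta-\hat\theta|$. □

Now let $t_k:=2^k$. For bounded $\mathcal F_{t_k}$-measurable vectors $M_k$, define the affine approximations and their normalized errors by
$$L_k:=E_{t_k}P+M_k\cdot(\theta-m_{t_k}),\qquad\rho_k:=\sqrt{t_k}\,\|P-L_k\|.$$

**Lemma 4.2** *If $t_n\ge\tau_N$, then*
$$S(\mu)^2\le C\sum_{k=0}^n\rho_k^2+C\sum_{k=1}^n\|M_k-M_{k-1}\|^2.$$

**Proof.** Let $G_k:=E[PB_{t_k}\mid\theta]$, so that $G_0=0$ and $G_n=g$.

(i) The increment $Z_k:=B_{t_{k+1}}-B_{t_k}$ has covariance $t_k\mathrm{Id}$ and is independent of $\sigma(\theta)\vee\mathcal F_{t_k}$. Hence $G_{k+1}-G_k=E[(P-L_k)Z_k\mid\theta]$, which has norm at most $\rho_k$ by (3.2). By Theorem 2.2 we may subtract $E_{t_k}G_k$ in the cross term:
$$E[G_k\cdot(G_{k+1}-G_k)]=E[P\,G_k\cdot Z_k]=E\big[(P-L_k)(G_k-E_{t_k}G_k)\cdot Z_k\big].$$
With $\eta_k:=\|G_k-E_{t_k}G_k\|$, the Cauchy–Schwarz inequality bounds this by $\rho_k\eta_k$. Therefore
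$$S(\mu)^2\le\sum_{k<n}(\rho_k^2+2\rho_k\eta_k). \tag{4.2}$$

(ii) Since $L_i$ is $\sigma(\theta)\vee\mathcal F_{t_i}$-measurable and $B_{t_0}=0$,
$$G_k=E[(P-L_k)B_{t_k}\mid\theta]+\sum_{i=1}^kE[(L_i-L_{i-1})B_{t_i}\mid\theta].$$
The first term has norm at most $\rho_k$. Applying Lemma 3.4 to the others gives
$$\eta_k\le\rho_k+C\sum_{i=1}^k2^{-(k-i)/2}\big(\rho_i+\rho_{i-1}+\|M_i-M_{i-1}\|\big).$$
Convolution with a summable sequence is bounded on $\ell^2$, so the claim follows from (4.2). □

For the bound in terms of $R_\mu$, the slopes $M_k=0$ will suffice. For the bound in terms of $D$ we need better ones. Write $P=EP+\int_1^\infty\zeta_s\cdot d\bar B_s$. Since $dB_r=d\bar B_r-(\theta-m_r)dr$, Theorem 2.2 says that
$$E_s\int_s^t\big(\zeta_r-E_r[P(\theta-m_r)]\big)dr=0\qquad\text{for all }s<t.$$
We may therefore take $\zeta_t=E_t[P(\theta-m_t)]$. By Theorem 3.2 a) and Itô's isometry,
$$\zeta_t=E_t\int_t^\infty\Sigma_r\zeta_r\,dr,\qquad\Sigma_t=E_t\int_t^\infty\Sigma_r^2\,dr.$$
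For $K_t:=t\zeta_t$ and $t<s$, the product rule gives
$$E_tK_s=K_t-\int_t^sE_t[A_rK_r]\frac{dr}r,\qquad E_tA_s=A_t-\int_t^sE_t[A_r+A_r^2]\frac{dr}r. \tag{4.3}$$
For the prior $\gamma$ we have $A=0$, so the slope $K$ is a martingale. The next lemma shows that finite $\Lambda$ is enough to keep its total oscillation bounded. Let $\hat K_t$ be the projection of $K_t$ onto the closed unit ball, and $\varepsilon_t:=|K_t-\hat K_t|$.

**Lemma 4.3** *We have*
$$\int_1^\infty\|\varepsilon_s\|^2\frac{ds}s\le25\Lambda,\qquad Q:=\iint_{1<t<s}\|\hat K_s-\hat K_t\|^2\,\frac{dt\,ds}{s^2}\le8+160\Lambda.$$

**Proof.** (i) Apply Lemma 4.1 with $x=m_t$ and $h(s)=1/s$. Since $|\zeta_s-\hat\zeta_s|\ge\varepsilon_s/s$, Itô's isometry gives
$$\int_t^\infty\|\varepsilon_s\|^2s^{-2}ds\le25\int_t^\infty\|A_s\|^2s^{-2}ds.$$
Integrate over $t>1$ and add the inequality for $t=1$. This proves the first claim.

(ii) Let $F(z):=\max_{|y|\le1}(z\cdot y-|y|^2/2)$. The maximizer is the projection of $z$ onto the unit ball. Strong concavity in $y$ gives
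$$\tfrac12|\hat K_s-\hat K_t|^2\le F(K_s)-F(K_t)-\hat K_t\cdot(K_s-K_t).$$
Take expectations and use the first identity in (4.3). Then add the following consequence of the second identity:
$$0\le E\big[\hat K_t^\top(A_t-A_s)\hat K_t\big]-\int_t^sE\big[\hat K_t^\top A_r\hat K_t\big]\frac{dr}r.$$
With $\Phi(t):=E[F(K_t)-\hat K_t^\top A_t\hat K_t]$ we obtain
$$\tfrac12\|\hat K_s-\hat K_t\|^2\le\Phi(s)-\Phi(t)+2\|A_s\|\,\|\hat K_s-\hat K_t\|+\int_t^s\|A_r\|\big(\|\hat K_r-\hat K_t\|+\|\varepsilon_r\|\big)\frac{dr}r. \tag{4.4}$$

(iii) Integrate (4.4) against $s^{-2}dt\,ds$ over $1<t<s<U$. Let $Q_U<\infty$ be the corresponding part of $Q$. The terms with $\Phi$ give
$$\int_1^U\Phi(s)\,(U^{-1}-s^{-2})\,ds.$$
The weight is at most $1/s$ in absolute value, and its absolute integral is at most 2. Moreover
$$|\Phi(s)|\le\tfrac12+\|\varepsilon_s\|+\|A_s\|\le1+\|\varepsilon_s\|^2+\|A_s\|^2.$$
So these terms contribute at most $2+26\Lambda$. By Cauchy–Schwarz the next term contributes at most $2\sqrt{\Lambda Q_U}$. In the last term we integrate over $s>r$ first, and get at most $\sqrt{\Lambda Q_U}+5\Lambda$. Hence
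$$\tfrac12Q_U\le2+31\Lambda+3\sqrt{\Lambda Q_U}\le2+40\Lambda+\tfrac14Q_U.$$
Let $U\to\infty$. □

**Theorem 4.4** *For every model, every prior and every $T>1$ with $T\ge\tau_N$,*
$$S(\mu)^2\le C\,I_T\qquad\text{and}\qquad S(\mu)^2\le C\,(1+D(\mu)).$$

**Proof.** (i) Rescale so that $T=t_n$, and take $M_k=0$. Lemma 4.1 with $h=0$ and $x=m_{t_k}$ gives $\rho_k^2\le25\,t_ke(t_k)$. By Lemma 4.2 and Theorem 3.2 b),
$$S(\mu)^2\le C\,(e(1)+I_T).$$
The rescaling leaves $S(\mu)$ and $I_T$ unchanged, while the rescaled prior variance $e(1)$ tends to zero as $n\to\infty$.

(ii) Translate and rescale so that $D(\mu)=\mathrm{KL}(\mu|\gamma)$. Let $M_0:=0$, and for $k\ge1$ let $M_k$ be the average of $\hat K_t$ over $[t_{k-1},t_k]$. Put
$$q_k:=t_k\int_{t_k}^\infty\|\hat K_s-M_k\|^2s^{-2}ds.$$
Jensen's inequality gives $\sum_kq_k\le1+2Q$. Since $t_ks^{-2}ds$ is a probability measure on $(t_k,\infty)$, we also have $\|M_k-M_{k-1}\|^2\le2q_k+4q_{k-1}$. Finally,
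$$P-L_k=\int_{t_k}^\infty(K_s-M_k-A_sM_k)\cdot\frac{d\bar B_s}s.$$
As $|M_k|\le1$, it follows that
$$\rho_k^2\le3q_k+3t_k\int_{t_k}^\infty\big(\|\varepsilon_s\|^2+\|A_s\|^2\big)s^{-2}ds.$$
Sum over $k$, using $\sum_{t_k\le s}t_k\le2s$. Lemmas 4.2 and 4.3 give $S(\mu)^2\le C(1+\Lambda)$, and Lemma 3.3 a) finishes the proof. □

We can now prove the main result. The competing prior may have infinite entropy, so we first remove the scales finer than its distance from $\mu$.

**Theorem 4.5** *There is a universal constant $C$ such that for every model, every $w>0$ and all priors with $W_2(\mu,\mu')\le w$,*
$$|V(\mu)-V(\mu')|\le\omega_\mu(w):=C\,w\sqrt{1+\min\{R_\mu(w),D(\mu)\}}.$$

**Proof.** Take a coupling $(\theta_0,\theta_1)$ of $\mu$ and $\mu'$ with $\|\theta_1-\theta_0\|\le w$. Let $\mu_\epsilon$ be the law of $\theta_\epsilon:=(1-\epsilon)\theta_0+\epsilon\theta_1$.

(i) Put $R:=R_\mu(w)$ and $T:=1+(1+R)/w^2$. Choose $\tilde\theta$ with $\|\theta_0-\tilde\theta\|\le w$ and $I(\theta_0;\tilde\theta)\le1+R$, conditionally independent of $(\theta_1,B)$ given $\theta_0$. Under the prior $\mu_\epsilon$,
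$$I_T=I(\tilde\theta;Y_T)+I(\theta_\epsilon;Y_T\mid\tilde\theta)\le1+R+\tfrac12(T-1)\|\theta_\epsilon-\tilde\theta\|^2\le3(1+R).$$
Consequently $e(T)\le2I_T/(T-1)\le6w^2$.

Let $V^T$ be the value of the model with decision times $\tau_k\wedge T$. For the reward $f(a,m_T)$ the two models have the same value, because information after $T$ is then useless. Hence
$$|V(\mu_\epsilon)-V^T(\mu_\epsilon)|\le2\sqrt{e(T)}\le5w.$$
Theorems 2.1 and 4.4 give $|V^T(\mu)-V^T(\mu')|\le Cw\sqrt{1+R}$. This proves the bound in terms of $R$.

(ii) Let $D:=D(\mu)<\infty$, and normalize so that $D=\mathrm{KL}(\mu|\gamma)$. Put $T:=1+(1+D)/w^2$. Under each $\mu_\epsilon$, Lemma 3.3 b) with $\sigma=\mu$ gives
$$D_T\le2(1+D),\qquad\|\theta-\theta^{[T]}\|\le3w.$$
Replacing $\theta$ by $\theta^{[T]}$ in the reward therefore changes the value by at most $3w$. By (4.1), with $t=T$ and $h(s)=1/s$, the new problem is to maximize $Eu_j(a_{<j},Y_T/T)$ over the decisions taken before $T$.

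This is again one of our models, with parameter $\bar\theta:=Y_T/(T-1)$. Indeed, time inversion gives
$$\frac{Y_t}{t-1}=\bar\theta+\tilde B\Big(\frac1{t-1}-\frac1{T-1}\Big),\qquad1<t<T,$$
where $\tilde B$ is a standard Brownian motion independent of $\bar\theta$. The new decision times $\tau_k'$ are given by $\frac1{\tau_k'-1}=\frac1{\tau_k-1}-\frac1{T-1}$. The new reward $u_j(a_{<j},(1-1/T)\bar\theta)$ is 1-Lipschitz. Neither depends on $\epsilon$.

The new priors are the laws of $\theta_\epsilon+B_T/(T-1)$. They form a segment with velocity $\theta_1-\theta_0$, and each has $D(\cdot)\le D_T\le2(1+D)$. By Theorems 2.1 and 4.4, the new values at $\epsilon=0$ and $\epsilon=1$ differ by at most $Cw\sqrt{1+D}$. □

**Corollary 4.6** *For every model the following holds.*

*a) $|V(\mu)-V(\mu')|\le C\sqrt{1+\min\{H(\mu),D(\mu)\}}\;W_2(\mu,\mu')$.*

*b) If $W_2(\mu,\mu')\le w$, then $|V(\mu)-V(\mu')|\le Cw\sqrt{1+d\log(1+\mathrm{Var}(\mu)/w^2)}$.*

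*c) With $N$ observations, $V$ has $W_2$-Lipschitz constant at most $1+C\sqrt{d\log(1+Nb/\nu)}$ on the priors with $\mathrm{Var}(\mu)\le db$.*

*d) There is a single randomized policy whose expected reward is within $3\omega_\mu(w)$ of $V(\mu')$ for every $\mu'$ with $W_2(\mu,\mu')\le w$.*

**Proof.** Parts a) and b) follow from (3.1). Part c) follows from Theorems 2.1 and 4.4 with $T=1+N/\nu$, since $I_T\le\frac d2\log(1+Nb/\nu)$ along the segment.

For d), the $W_2$-ball is convex and compact in the Kantorovich metric. The expected reward of a policy is affine and continuous on it. By the minimax theorem, some finite mixture of policies earns at least $V(\mu)-2\omega_\mu(w)$ throughout the ball. On the ball, $V(\mu')\le V(\mu)+\omega_\mu(w)$. □

### B. Selection from normally distributed offers.

In a selection problem an offer is seen before it is accepted, so the reward is not of the form (iv). For such rewards we treat the case in which one of the two priors is normal. Let the reward be $f(a,X_1,\dots,X_N,\theta)$, and assume that it is 1-Lipschitz in $(X_1,\dots,X_N,\theta)$ for the norm $\max\{|x_1|,\dots,|x_N|,|\theta|\}$.

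**Theorem 4.7** *For such rewards, $|V(\mathcal N(x,b\,\mathrm{Id}))-V(\mu)|\le4\,W_2(\mathcal N(x,b\,\mathrm{Id}),\mu)$ for every prior $\mu$.*

**Proof.** Normalize the normal prior to $\gamma$ and work under $\mu$. We couple the models through their innovations, as in Eldan et al. (2020) and Alberts et al. (2025). We have $X_k=\nu\int_{\tau_{k-1}}^{\tau_k}(m_s\,ds+d\bar B_s)$. Define $\hat X_k$ by the same formula with $\hat m_s:=\int_1^sd\bar B_r/r$ in place of $m_s$.

By backward induction, the optimal value of $Ef(a,\hat X,\theta^{[1]})$ is the same in every filtration in which $\bar B$ is a Brownian motion. Under $\gamma$ we have $\hat m=m$, so this value is $V(\gamma)$. Doob's inequality and Lemma 3.3 c) now give
$$|V(\mu)-V(\gamma)|\le E\sup_s|m_s-\hat m_s|\le2\|\theta-\theta^{[1]}\|\le4W_2(\mu,\gamma).\qquad\square$$

For the value functions of Müller (1996), with or without recall and for all horizons, costs and discount factors, this yields
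$$|V_N(x,b,s)-V_N(x',b',s)|\le4\big((x-x')^2+(\sqrt b-\sqrt{b'})^2\big)^{1/2}.$$
The constants in his Theorem 4.9 grow linearly in $N$.

### C. Gamma and other distributions.

Lemma 4.1 with $h=0$ does not use normality. On its own it already reduces the factor $\sqrt N$ to a logarithm. We return to rewards of the form (iv).

**Theorem 4.8** *Let $d=1$ and $X_i=\theta+Z_i$. Assume that the $Z_i$ are i.i.d. and independent of $\theta$, with mean zero, variance $\sigma^2$, and an absolutely continuous density $q$ of finite Fisher information $\mathcal J$. Then*
$$|V(\mu)-V(\mu')|\le\big(1+6\sigma\sqrt{\mathcal J}\log_2(2N)\big)W_2(\mu,\mu').$$

**Proof.** The joint density is Lipschitz and differentiable in $L^1$ as a function of the shift. Thus (2.2) holds with $B_T$ replaced by the sum of the scores $-q'(Z_i)/q(Z_i)$. For a step $\delta v$ the last term becomes $o(\delta)$, uniformly along the segment, by dominated convergence. The second claim of Theorem 2.1 therefore remains valid.

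Apply Lemma 4.1 at stage $n$, with $h=0$ and $x$ the mean of $X_1,\dots,X_n$. Since $u_n$ is 1-Lipschitz, $\|P-u_n(a_{<n},\theta)\|\le6\sigma/\sqrt n$. The scores with indices $n\le i<2n$ are centered and independent of $(a_{<n},\theta)$, and their sum has variance at most $n\mathcal J$. They contribute at most $6\sigma\sqrt{\mathcal J}$ to $S(\mu)$. Sum over $n=1,2,4,\dots$ with $n\le N$. □

Gamma observations with known shape $\lambda$ are covered by taking logarithms. The parameter is then the logarithm of the scale, and $\sigma^2\mathcal J\le1+1/\lambda$.

## 5 Sharpness of the Bounds

We now show that the entropy terms in Theorem 4.5 are necessary and have the right order. Let $d=\nu=1$ and let $1/\lambda\ge4$ be an integer. Consider
$$\theta=\sum_{j=1}^J\lambda^j\xi_j+\eta, \tag{5.1}$$
where the $\xi_j$ are independent fair signs and $\eta$ is independent of them, with $|\eta|\le2\lambda^{J+1}$.

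**Theorem 5.1** *There is a universal $\lambda$ with the following property. For every $J$ and every prior $\mu$ of the form (5.1) there is a model with $N=\lambda^{-2J}$ such that, for each $0<w\le1/N$,*
$$V(\mu')-V(\mu)\ge\big(\sqrt J/20-2\big)\,w$$
*for some $\mu'$ with $W_2(\mu,\mu')\le w$.*

**Proof.** (i) Let $\mathcal C$ be the set of all numbers of the form (5.1). The part of the sum after position $i$, including $\eta$, has absolute value at most $2\lambda^{i+1}$. So two points of $\mathcal C$ whose signs first differ at position $i$ are at least $\lambda^i$ apart.

After $\lambda^{-2j}$ observations the decision maker makes a guess $a_j\in\{-1,1\}$ at $\xi_j$. For $\mathcal I\subset\{1,\dots,J\}$ let
$$f(a,\theta):=\tfrac14\sum_{j\in\mathcal I}\lambda^ja_j\xi_j.$$
This is 1-Lipschitz on $\mathcal C$, and it extends to a 1-Lipschitz function on $\mathbb R$ with $|f|\le1$.

At the $j$th guess the sample mean is $\bar X_j=\theta+\lambda^jZ_j$, where $Z_j$ is standard normal and independent of $\theta$. For every $\mathcal I$ it is optimal to guess $a_j=\operatorname{sgn}E[\xi_j\mid\bar X_j]$. Then (2.1) becomes
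$$g=\tfrac14\sum_{j\in\mathcal I}g_j,\qquad g_j:=\xi_jE[a_jZ_j\mid\theta].$$

(ii) Let $a^*:=\operatorname{sgn}(\xi_j+Z_j)$, and let $\tilde a$ be the $j$th sign of a point of $\mathcal C$ nearest to $\bar X_j$. If $|Z_j|<1/(2\lambda)$, that point has the correct first $j-1$ signs. If moreover $|\xi_j+Z_j|>2\lambda$, then $\tilde a=a^*$. Thus $\Pr(\tilde a\ne a^*)\to0$ as $\lambda\to0$, uniformly in $j$, $J$ and the law of $\eta$.

The sample mean is a function of $\xi_j+Z_j$ and of variables independent of $(\xi_j,Z_j)$. Conditioning on all of these and using the optimality of $a_j$, we get
$$E\big[|a^*-a_j|\,|\tanh(\xi_j+Z_j)|\big]=E[(a^*-a_j)\xi_j]\le E[(a^*-\tilde a)\xi_j]\to0.$$
Hence $\Pr(a_j\ne a^*)\to0$ uniformly, and
$$\|g_j\|\ge E[a_jZ_j]\to E[a^*Z_j]=\sqrt{2/(\pi e)}>0.4.$$
Fix $\lambda$ so that $\|g_j\|\ge0.4$ always holds.

(iii) If $\mathcal I$ is chosen uniformly at random, the mean of $\|\sum_{j\in\mathcal I}g_j\|^2$ is at least $\frac14\sum_j\|g_j\|^2$. So some $\mathcal I$ has $\|g\|\ge\sqrt J/20$. Apply (2.2) with $v=wg/\|g\|$ and $T-1=N$. □

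**Example 5.1.** a) For $\eta=0$ we have $H(\mu)=J\log2$. For $\eta$ uniform on $[-\lambda^{J+1},\lambda^{J+1}]$ we have $D(\mu)\le(J+1)\log(1/\lambda)+2$. So neither square root in Corollary 4.6 a) can be replaced by a function of smaller order.

b) Since $J$ is proportional to $\log N$, the growth $\sqrt{\log N}$ in Corollary 4.6 c) is optimal.

c) The Cantor prior $\mu$, the law of $\sum_{j\ge1}\lambda^j\xi_j$, has the form (5.1) for every $J$. Choose the largest $J$ with $\lambda^{2J}\ge w$. Together with Corollary 4.6 b), this shows that as $w\to0$,
$$\sup_{\text{models}}\ \sup_{W_2(\mu,\mu')\le w}|V(\mu)-V(\mu')|\ \asymp\ w\sqrt{\log(1/w)}.\qquad\square$$
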